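# Gaussian Inference for the Largest of $p$ Parameters Is Possible Exactly When $\log p=o(\sqrt n)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose one wants a confidence interval for the largest of $p$ pathwise differentiable parameters, with no restriction on ties or on the dependence between their estimators. A natural benchmark is the procedure one would use if the estimators were exactly normal with known covariance. Under general dependence, existing theory justifies it when $\log p=o(n^{1/3})$, where $n$ is the sample size. We show that it can be matched to within $o(n^{-1/2})$ whenever $\log p=o(\sqrt n)$, using an interval that needs no margin condition. For the maximal absolute correlation between an outcome and $p$ predictors, we prove that no valid procedure can match it beyond this range. The main step is a new Gaussian approximation. For bounded vectors with any covariance matrix, the maximum of a normalized sum can be coupled to the corresponding Gaussian maximum with mean error $O(\log(np)/\sqrt n)$. This order is optimal for $n\le p\le e^n$.

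## 1 Introduction

An estimator of a pathwise differentiable parameter is usually close to normal, and inference proceeds as if it were exactly so. Many quantities of interest are instead maxima of such parameters. Examples include the mean outcome under the best treatment rule in a class, and the largest absolute correlation between an outcome and a collection of predictors (McKeague and Qian, 2015). In general, one observes independent draws $O_1,\dots,O_n$ from $P_0$ and wants to learn about
$$\Psi_n(P_0)\equiv\max_{d\in\mathcal D_n}\Psi^d(P_0),\tag{1}$$
where $\mathcal D_n$ has $p$ elements and $p$ may grow with $n$. At ties this parameter is only one-sided differentiable, and regular estimators typically do not exist (Hirano and Porter, 2012).

Luedtke and van der Laan (2016) introduced a stabilized one-step estimator of (1), whose martingale structure avoids the distribution of a maximum altogether. In the correlation problem, their lower confidence bound is valid when $\log p=o(\sqrt n)$. Away from the null, their upper bound also needs a margin condition. In their homoscedastic simulations, a test calibrated against a Gaussian maximum (Zhang and Laber, 2015) was more powerful. They asked for a theory of such calibration that allows growing dimension, heteroscedasticity and nonlinearity.

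The theory of Gaussian maxima begun by Chernozhukov et al. (2013) has since become sharp. For standardized bounded coordinates with any covariance matrix, the Kolmogorov error is at most of order $n^{-1/2}(\log p)\,E\|Z\|_\infty$, where $Z$ is the Gaussian limit (Chernozhukov et al., 2026). See also Lopes and Masini (2026) and, for martingales, Su and Sun (2026). In the worst case this bound vanishes only if $\log p=o(n^{1/3})$, and that restriction is necessary in Kolmogorov distance (Fang and Koike, 2021). The results of Chernozhukov et al. (2022) for slightly inflated critical values stop at the same point. To our knowledge, the range between $n^{1/3}$ and $n^{1/2}$ has remained open under general dependence.

In this work we close that gap. We bound the distance by which the maximum must be *moved* to make it a Gaussian maximum, since this is what determines the endpoint of a confidence interval. The distance is $O(\log(np)/\sqrt n)$ for every covariance matrix and every configuration of the parameters. The resulting interval is uniformly valid without a margin condition, and its lower bound matches the Gaussian benchmark when $\log p=o(\sqrt n)$. We then prove a converse that covers all procedures. The growth condition of Luedtke and van der Laan, which they needed to control a remainder term, is therefore the exact limit of Gaussian inference in their example.

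Several ingredients are borrowed. The interval uses the screening of Chernozhukov, Lee and Rosen (2013) and the small inflation of Andrews and Shi (2013). The proof uses Lindeberg's method with a soft maximum (Chatterjee, 2005), smoothed by the remaining Gaussian summands (Bolthausen, 1982). Gaussian integrals over faces of polytopes were used for degenerate covariances by Fang et al. (2023), and their logarithmic derivatives appear in Su and Sun (2026). The exponents $1/3$ and $1/2$ also arise when test statistics are calibrated one at a time (Fan et al., 2007). Our argument charges each replacement error to the information an observation carries about the maximizing index. It then cancels that charge by perturbing the sum with a martingale whose total cost is $O(\log p)$.

## 2 Estimator

### 2.1 Pathwise differentiability

Let $D^d$ be the canonical gradient of $\Psi^d$ at $P_0$. It has mean zero, and we write $\sigma_d^2$ for its variance. Let $\hat\psi^d$ and $\hat D^d$ be estimates of $\Psi^d(P_0)$ and $D^d$. For instance, $\hat\psi^d$ may be a one-step estimate. We write $P_n$ for the empirical distribution and $\mathbb G_n\equiv\sqrt n(P_n-P_0)$. The distribution $P_0$ may change with $n$, so our conclusions are uniform over any model in which the conditions hold along every sequence.

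Fix $\alpha\in(0,1)$, and let $z\equiv\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the standard normal distribution function. Let $(Z_d)$ be a centered Gaussian vector with the covariance of $(D^d(O))$. For $\mathcal A\subseteq\mathcal D_n$, let $c(\mathcal A)$ be the $1-\alpha/2$ quantile of $\max_{d\in\mathcal A}Z_d$. An oracle with exactly normal estimates and known covariance could report the lower bound
$$\mathrm{LB}_n^G\equiv\max_{d\in\mathcal D_n}\Big\{\Psi^d(P_0)+\frac{Z_d}{\sqrt n}\Big\}-\frac{c(\mathcal D_n)}{\sqrt n}.\tag{2}$$
This is our benchmark.

### 2.2 Estimator and confidence interval

Let $\rho_n\equiv\log(2np)/\sqrt n$. Choose positive sequences $\epsilon_n$ and $\kappa_n$ such that
$$\rho_n=o(\min\{\epsilon_n,\epsilon_n^2\}),\qquad \kappa_n\ge\epsilon_n,\qquad \kappa_n/\sqrt{\log 2p}\to\infty.\tag{3}$$
If $\log p=o(\sqrt n)$, we may take $\epsilon_n=\rho_n^{1/3}\to0$.

Let $\psi_n\equiv\max_d\hat\psi^d$ and $\hat\sigma_d^2\equiv P_n(\hat D^d)^2$. The estimated and true sets of near-maximizers are
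$$\hat{\mathcal A}_n\equiv\{d:\hat\psi^d\ge\psi_n-\kappa_n/\sqrt n\},\qquad \mathcal A_n(t)\equiv\{d:\Psi^d(P_0)\ge\Psi_n(P_0)-t/\sqrt n\}.$$
Let $\omega_1,\dots,\omega_n$ be independent random signs, independent of the data. Let $\hat c(\mathcal A)$ be the $1-\alpha/2$ quantile, given the data, of
$$\max_{d\in\mathcal A}\,n^{-1/2}\sum_{i=1}^n\omega_i\hat D^d(O_i).$$
Our interval has endpoints
$$\mathrm{LB}_n\equiv\psi_n-\frac{\hat c(\hat{\mathcal A}_n)+\epsilon_n}{\sqrt n},\qquad \mathrm{UB}_n\equiv\max_d\Big\{\hat\psi^d+\frac{z\hat\sigma_d+\epsilon_n}{\sqrt n}\Big\}.$$
Each draw of the signs costs $O(np)$ operations, and no $p\times p$ matrix is formed.

### 2.3 First main result: Gaussian approximation of a maximum

For integrable real random variables, let $W(T,T')$ be the smallest value of $E|T-T'|$ over all couplings of their laws. Throughout, $C$ denotes a universal constant that may change from line to line.

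**Theorem 1 (Gaussian approximation).** *Let $\xi_1,\dots,\xi_n$ be martingale differences in $\mathbb R^p$ with $\|\xi_i\|_\infty\le B$, each with the same nonrandom conditional covariance matrix $\Sigma$. Let $Z\sim N(0,\Sigma)$. For every $a\in\mathbb R^p$,*
$$W\Big(\max_k\Big\{a_k+\frac1{\sqrt n}\sum_{i=1}^n\xi_{ik}\Big\},\ \max_k\{a_k+Z_k\}\Big)\le\frac{CB\log(2np)}{\sqrt n}.$$

The theorem covers all bounded, centered i.i.d. vectors. It needs no lower bound on variances or eigenvalues. For $p=1$ it gives the known martingale rate (Dedecker et al., 2009).

Independent skewed coordinates show how it differs from a Kolmogorov bound. Skewness moves their maximum by order $\log p/\sqrt n$, while the maximum fluctuates on the scale $(\log p)^{-1/2}$. The Kolmogorov distance responds to the ratio of these quantities. A confidence limit responds only to the displacement.

*Sketch of proof.* We replace the summands by Gaussian vectors one at a time. After smoothing, the joint density of the maximizing index and the maximal value is log-concave as a function of the current partial sum. This bounds its second-order increments from above by a Fisher information. The increments integrate to zero, so the same bound controls their absolute values.

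When $m$ Gaussian summands remain, the value contributes at most $1/m$ to the information. We cancel the contribution of the index by moving each coordinate along its own score. An exponential supermartingale shows that these moves cost $O(\log p)$ in total. The complete proof is in Appendix A. ∎

Infinite index sets, such as classes of treatment rules, follow by discretization.

**Corollary 2.** *Let $\mathcal F$ be a countable class of measurable functions bounded by one. Suppose its $L^2(Q)$ covering numbers at radius $t\le1$ are at most $(A/t)^v$ for all probability measures $Q$, where $A\ge e$ and $v\ge1$. Let $\mathbb G$ be the $P_0$-Brownian bridge. For any $a:\mathcal F\to\mathbb R$ that is bounded above,*
$$W\Big(\sup_f\{a(f)+\mathbb G_nf\},\ \sup_f\{a(f)+\mathbb Gf\}\Big)\le\frac{Cv\log(An)}{\sqrt n}.$$

*Proof.* Partition $\mathcal F$ into at most $(A\sqrt n)^v$ cells of $L^2(P_0)$ diameter at most $t=2/\sqrt n$. Pick one function from each cell, and assign it the supremum of $a$ over that cell. Theorem 1 applies to the resulting finite maxima.

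The discretization errors are at most the suprema of $|\mathbb G_n(f-f')|$ and $|\mathbb G(f-f')|$ over pairs within distance $t$. Their expectations are at most $Ct\sqrt{v\log(An)}+Cv\log(An)/\sqrt n$, by Corollary 5.1 of Chernozhukov et al. (2014) and Dudley's entropy bound respectively. ∎

The couplings of Chernozhukov et al. (2014, 2016) have error $n^{-1/6}$ in this setting, up to logarithms. The corollary cannot be obtained by coupling the entire processes: for discs in the unit square, that error is at least of order $n^{-1/4}$ (Beck, 1985).

### 2.4 Second main result: validity and tightness of the interval

We use the following conditions.

- **C1)** There is a fixed $B<\infty$ such that $|D^d|\le B$ for all $d$ and $n$.
- **C2)** $\max_d|\hat\psi^d-\Psi^d(P_0)-P_nD^d|=o_{P_0}(\epsilon_n/\sqrt n)$.
- **C3)** $\max_dP_n(\hat D^d-D^d)^2=o_{P_0}(\epsilon_n^2/\log(2np))$.

These concern only the smooth parameters $\Psi^d$. They do not restrict the gaps between the parameters or the dependence between their gradients.

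**Theorem 3 (Validity and tightness).** *Suppose that (3) and C1) through C3) hold.*

*(a) Both $\Pr(\mathrm{LB}_n>\Psi_n(P_0))$ and $\Pr(\mathrm{UB}_n<\Psi_n(P_0))$ are at most $\alpha/2+o(1)$.*

*(b) Uniformly in $\tau\in\mathbb R$,*
$$\Pr(\mathrm{LB}_n>\tau)\ge\Pr\big(\mathrm{LB}_n^G>\tau+3\epsilon_n/\sqrt n\big)-o(1).$$
*This remains true if $c(\mathcal D_n)$ in (2) is replaced by the smaller $c(\mathcal A_n(2\kappa_n))$.*

*(c) If $\epsilon_n\to0$ and $\mathcal A_n(2\kappa_n)=\{d_0\}$, then the endpoints agree with those of the efficient Wald interval. That is, they equal*
$$\Psi_n(P_0)+P_nD^{d_0}\mp z\sigma_{d_0}/\sqrt n+o_{P_0}(n^{-1/2}).$$

*Proof.* By Hoeffding's inequality, C2) and (3), we have $\sqrt n\max_d|\hat\psi^d-\Psi^d(P_0)|\le\kappa_n/4$ with probability approaching one. On this event, every maximizer of $\hat\psi^d$ lies in $\mathcal A\equiv\mathcal A_n(\kappa_n/2)$, and $\mathcal A\subseteq\hat{\mathcal A}_n\subseteq\mathcal A_n(2\kappa_n)$. Since $\hat c$ is monotone in its argument, Lemma B.2 gives
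$$c(\mathcal A)-o_{P_0}(\epsilon_n)\le\hat c(\hat{\mathcal A}_n)\le c(\mathcal A_n(2\kappa_n))+o_{P_0}(\epsilon_n).\tag{4}$$
Also $\sqrt n[\psi_n-\Psi_n(P_0)]\le\max_{d\in\mathcal A}\mathbb G_nD^d+o_{P_0}(\epsilon_n)$. Theorem 1 and Markov's inequality now yield
$$\Pr(\mathrm{LB}_n>\Psi_n(P_0))\le\Pr\Big(\max_{d\in\mathcal A}\mathbb G_nD^d>c(\mathcal A)+\frac{\epsilon_n}2\Big)+o(1)\le\frac\alpha2+\frac{CB\rho_n}{\epsilon_n}+o(1).$$

For the upper bound, let $d_0$ be any maximizer of (1). Because $\operatorname{Var}(P_n(D^{d_0})^2)\le B^2\sigma_{d_0}^2/n$, we have $\{P_n(D^{d_0})^2\}^{1/2}=\sigma_{d_0}+O_{P_0}(n^{-1/2})$. With C2) and C3), this gives
$$\sqrt n[\mathrm{UB}_n-\Psi_n(P_0)]\ge\mathbb G_nD^{d_0}+z\sigma_{d_0}+\epsilon_n-o_{P_0}(\epsilon_n).$$
Theorem 1 with $p=1$ completes the proof of (a).

By C2) and (4), with probability approaching one,
$$\sqrt n\,\mathrm{LB}_n\ge\max_d\{\sqrt n\Psi^d(P_0)+\mathbb G_nD^d\}-c(\mathcal A_n(2\kappa_n))-2\epsilon_n.$$
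Theorem 1 with $a_d=\sqrt n\Psi^d(P_0)$ gives (b).

In the setting of (c), $\hat{\mathcal A}_n=\{d_0\}$ with probability approaching one, and (4) gives $\hat c(\hat{\mathcal A}_n)=z\sigma_{d_0}+o_{P_0}(1)$. Since $\max_d\hat\sigma_d\le B+o_{P_0}(1)$ and $\kappa_n\to\infty$, the maximum defining $\mathrm{UB}_n$ is also attained at $d_0$ with probability approaching one. Now apply C2). ∎

### 2.5 Discussion of the rate in Theorem 1

One might hope to improve on $\log p/\sqrt n$ with a higher-order bootstrap. Without further assumptions no method can do so, even for the mean of the maximum. For a distribution $P$ on $[0,1]^p$, let $\bar O$ be the sample mean and define
$$b_n(P)\equiv\sqrt n\,E_P\max_k(\bar O_k-E_PO_k).$$
When all the means are tied, this is the scaled bias of the largest sample mean.

**Theorem 4 (Optimality of the rate).** *There are universal constants $c_0>0$ and $n_0$ such that, for $n\ge n_0$ and $n\le p\le e^n$,*
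$$\frac{c_0\log p}{\sqrt n}\le\inf_{\hat b}\sup_PE_P|\hat b-b_n(P)|\le\frac{C\log p}{\sqrt n}.$$
*Resampling with random signs attains the upper bound. In this range, the order of the bound in Theorem 1 cannot be improved, even for i.i.d. vectors.*

The proof is in Appendix C.

## 3 Maximal correlation example

### 3.1 Problem formulation

Let $O=(X_1,\dots,X_p,Y)$. Fix $\delta\in(0,1/3]$, and let $\mathcal M_n$ contain all distributions on $[-1,1]^{p+1}$ under which every coordinate has standard deviation at least $\delta$. Neither linearity nor homoscedasticity is assumed. The parameter is
$$\Psi_n(P)\equiv\max_k|\operatorname{Corr}_P(X_k,Y)|.$$
It has the form (1) with $d=(k,m)$, $m\in\{-1,1\}$ and $\Psi^d(P)=m\operatorname{Corr}_P(X_k,Y)$. There are now $2p$ indices, which does not affect any rate.

### 3.2 Differentiability condition

Let $\phi_k(O)\equiv(X_k,Y,X_k^2,Y^2,X_kY)$, $\mu_k\equiv P_0\phi_k$ and $\hat\mu_k\equiv P_n\phi_k$. The correlation is a function $h(\mu_k)$. Consider the convex subset of $[-1,1]^5$ on which both variances are at least $\delta^2/2$. There the first two derivatives of $h$ are bounded in terms of $\delta$. The canonical gradient is
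$$D^d=m\,\nabla h(\mu_k)\cdot(\phi_k-\mu_k),$$
so C1) holds.

We obtain $\hat\psi^d$ and $\hat D^d$ by substituting $\hat\mu_k$ for $\mu_k$, and set them to zero if a sample variance vanishes. Suppose that $\log p=o(n)$. Hoeffding's inequality gives $\max_k\|\hat\mu_k-\mu_k\|^2=O_{P_0}(\log(2p)/n)$. By Taylor's theorem, the left-hand sides of C2) and C3) are of the same order. Both conditions then follow from $\rho_n=o(\epsilon_n)$.

### 3.3 The exact range of Gaussian inference

Call a possibly randomized lower bound $L_n$ *honest* if, along every sequence $P_0\in\mathcal M_n$,
$$\Pr(L_n>\Psi_n(P_0))\le\alpha/2+o(1).$$
Say that it *matches the oracle* if, along every such sequence and for every fixed $\eta>0$,
$$\Pr(L_n>\tau)\ge\Pr\big(\mathrm{LB}_n^G>\tau+\eta/\sqrt n\big)-o(1)\quad\text{uniformly in }\tau.\tag{5}$$
At $\tau=0$, this compares the power of two tests of the hypothesis that no predictor is correlated with $Y$.

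**Theorem 5 (Exact range).** *If $\log p=o(n)$, then $[\mathrm{LB}_n,\mathrm{UB}_n]$ has asymptotic coverage at least $1-\alpha$, uniformly over $\mathcal M_n$. Moreover, an honest lower bound that matches the oracle exists if and only if*
$$\log p=o(\sqrt n).$$
*In that case $\mathrm{LB}_n$ with $\epsilon_n=\rho_n^{1/3}$ is such a bound. Otherwise, every honest bound violates (5) already at $\tau=0$.*

The positive statements follow from Section 3.2 and Theorem 3. The converse is proved in Appendix C.

## 4 Discussion

For bounded observations, replacing the maximum of $p$ normalized sums by a Gaussian maximum costs $O(\log(np)/\sqrt n)$, whatever their dependence. When the variances are of order one, this cost is negligible relative to one standard error for $\log p=o(\sqrt n)$. It is negligible relative to $\sqrt{\log(np)}$ for $\log p=o(n)$. Gaussian calibration therefore remains useful well after approximation in Kolmogorov distance has failed.

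Our interval may be conservative. With many near-ties its length can be of order $\sqrt{\log p/n}$, whereas the stabilized one-step interval has length of order $n^{-1/2}$ and is justified under a margin condition. Theorem 1 also does not imply the sharp Kolmogorov bounds, which remain the appropriate tool for exact coverage in lower dimensions. We have not treated unbounded gradients or random conditional covariances. The latter would be needed for adaptive experiments.

# Appendix

## A Proof of Theorem 1

We use two classical results.

- Integrating a log-concave function over some of its variables gives a log-concave function (Prékopa, 1973).
- Under a density on $\mathbb R$ proportional to $e^{-V}$ with $V''>0$, every bounded smooth $f$ satisfies $\operatorname{Var}f\le E[(f')^2/V'']$ (Brascamp and Lieb, 1976).

By scaling, take $B=1$, so that $|\Sigma_{jk}|\le1$. Let $S_i\equiv\xi_1+\dots+\xi_i$. By Kantorovich duality, $W$ is the supremum of differences in expectation over smooth 1-Lipschitz functions $f$. Any such $f$ equals $2(g-g_0)$, where $g(r)=[f(r)+3r]/2$ and $g_0(r)=3r/2$. It therefore suffices to show that
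$$\big|Eg\big(\max_k\{a_k+S_{nk}\}\big)-Eg\big(\max_k\{a_k+\sqrt nZ_k\}\big)\big|\le C\log(2np)\tag{A.1}$$
for all $a$ and all smooth $g$ with $1\le g'\le2$. Fix such a $g$, and set
$$\lambda\equiv72,\qquad\beta\equiv\frac1{48\lambda}.$$

**Smoothing.** Let $F(y)\equiv\beta^{-1}\log\sum_ke^{\beta y_k}$. Its gradient $\pi(y)$ is a probability vector. Let $\varphi(r)\equiv\beta e^{\beta r}/(1+e^{\beta r})^2$ be the logistic density, and define
$$u_0(y)\equiv\int g(F(y)+r)\varphi(r)\,dr,\qquad Q_0(k,r\mid y)\equiv\pi_k(y)\varphi(r-F(y))=\frac{\beta e^{\beta(y_k+r)}}{\big(e^{\beta r}+\sum_je^{\beta y_j}\big)^2}.$$
For $t>0$, let $u_t(y)\equiv Eu_0(y+\sqrt tZ)$ and $Q_t(k,r\mid y)\equiv EQ_0(k,r\mid y+\sqrt tZ)$. Each $Q_t(\cdot\mid y)$ is a probability density on $\{1,\dots,p\}\times\mathbb R$, and
$$\partial_ku_t(y)=\int g'(r)\,Q_t(k,r\mid y)\,dr.\tag{A.2}$$
Every derivative of $Q_0$ is bounded by a constant multiple of $Q_0$, which justifies all differentiation under integrals below.

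By (A.2), $u_t$ is nondecreasing in each coordinate and is 2-Lipschitz for $\|\cdot\|_\infty$. Since $0\le F(y)-\max_ky_k\le\beta^{-1}\log p$, we also have
$$|u_0(y)-g(\max_ky_k)|\le C\log 2p,\qquad|u_{t+1}(y)-u_t(y)|\le2E\|Z\|_\infty\le C\log2p.\tag{A.3}$$

The function $Q_0$ is log-concave in $(y,r)$, because $\log(e^{\beta r}+\sum_je^{\beta y_j})$ is convex. By Prékopa's theorem, so is every $Q_t$.

**Scores.** Fix $m\ge1$ and $y\in\mathbb R^p$. Write $\langle\cdot\rangle$ for expectation over $(k,r)\sim Q_m(\cdot\mid y)$. Let
$$\ell=\ell(k,r)\equiv\nabla_y\log Q_m(k,r\mid y),$$
and let $\bar\ell_k$ be its conditional mean given $k$. Define
$$J\equiv\langle\ell^\top\Sigma\ell\rangle,\qquad I\equiv\langle\bar\ell_k^\top\Sigma\bar\ell_k\rangle.$$
By (A.2), for $w,\tilde w\in\mathbb R^p$,
$$\nabla u_m(y)\cdot w=\langle g'(r)w_k\rangle,\qquad\tilde w^\top\nabla^2u_m(y)\,w=\langle g'(r)\,\tilde w_k\,(\ell\cdot w)\rangle.\tag{A.4}$$

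With $e_k$ the $k$th basis vector, $\nabla_y\log Q_0=\beta(e_k-2\vartheta\pi)$ for some $\vartheta=\vartheta(y,r)\in[0,1]$. This vector has $\ell_1$ norm at most $3\beta$. By Minkowski's inequality, its inner product with $w$ has second moment at most $9\beta^2\sum_k\pi_kw_k^2$ under $Q_0$. The score $\ell$ is the conditional mean of $\nabla_y\log Q_0(k,r\mid y+\sqrt mZ)$ given $(k,r)$. Jensen's inequality therefore gives
$$\|\ell\|_1\le3\beta,\qquad\langle(\ell\cdot w)^2\rangle\le9\beta^2\langle w_k^2\rangle.\tag{A.5}$$

Finally, for fixed $k$, let $U(x,r)\equiv-\log Q_m(k,r\mid y+\Sigma^{1/2}x)$. This function is jointly convex. As a function of $x$, $e^{-U}$ is a convolution with the $N(0,m\,\mathrm{Id})$ density. Hence $\|x\|_2^2/(2m)-U$ is the logarithm of a Laplace transform, and so is convex in $x$. Thus
$$0\preceq\nabla_x^2U\preceq\mathrm{Id}/m.\tag{A.6}$$

**Lemma A.1.** *If $\|h\|_\infty\le2$, then*
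$$\big|u_m(y+h)-u_m(y)-\nabla u_m(y)\cdot h-\tfrac12h^\top\nabla^2u_m(y)h\big|\le3\langle(\ell\cdot h)^2\rangle.$$

*Proof.* For $t\in[0,1]$, let
$$R_t(k,r)\equiv Q_m(k,r\mid y+th)-(1+t\,\ell\cdot h)\,Q_m(k,r\mid y).$$
Log-concavity gives $Q_m(\cdot\mid y+th)\le e^{t\ell\cdot h}Q_m(\cdot\mid y)$. Since $|\ell\cdot h|\le6\beta\le1$, it follows that $R_t\le t^2(\ell\cdot h)^2Q_m(\cdot\mid y)$.

Both densities have mass one and $\langle\ell\rangle=0$, so $R_t$ has total integral zero. Therefore
$$\sum_k\int|R_t|\,dr=2\sum_k\int(R_t)_+\,dr\le2t^2\langle(\ell\cdot h)^2\rangle.$$
By (A.2) and (A.4), the remainder in the lemma equals $\int_0^1\sum_k\int h_kg'(r)R_t(k,r)\,dr\,dt$. Since $|h_kg'|\le4$, its absolute value is at most $\frac83\langle(\ell\cdot h)^2\rangle$. ∎

**Lemma A.2.** *We have $J-I=\langle(\ell-\bar\ell_k)^\top\Sigma(\ell-\bar\ell_k)\rangle\le1/m$.*

*Proof.* The equality is the usual decomposition of a second moment. For the inequality, fix $k$. The conditional density of $r$ is proportional to $e^{-U(0,r)}$, and $\nabla_xU(0,r)=-\Sigma^{1/2}\ell$. It suffices to show that the conditional variances of the coordinates of $\nabla_xU(0,r)$ sum to at most $1/m$.

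Joint convexity and (A.6) give, for every unit vector $w$,
$$(w\cdot\partial_r\nabla_xU)^2\le(w^\top\nabla_x^2U\,w)\,\partial_r^2U\le\partial_r^2U/m.$$
Hence $\|\partial_r\nabla_xU\|_2^2\le\partial_r^2U/m$. Apply the Brascamp–Lieb inequality to each coordinate, under the density proportional to $e^{-U(0,r)-\eta r^2}$ with $\eta>0$. The variances sum to at most
$$E\left[\frac{\|\partial_r\nabla_xU\|_2^2}{\partial_r^2U+2\eta}\right]\le\frac1m.$$
Since $\ell$ is bounded, we may let $\eta\downarrow0$ by dominated convergence. ∎

**Lemma A.3.** *We have*
$$\big|u_{m+1}(y)-u_m(y)-\tfrac12\operatorname{tr}(\Sigma\nabla^2u_m(y))\big|\le2J+\frac1{2m}.$$

*Proof.* The heat equation and (A.2) give
$$\partial_tu_t(y)=\tfrac12\operatorname{tr}(\Sigma\nabla^2u_t(y))=\tfrac12\sum_k\int g'(r)\,\nabla_yQ_t(k,r\mid y)\cdot\Sigma e_k\,dr.$$
As $g'\le2$, it suffices to show that, for $t\in[m,m+1]$,
$$\sum_k\int|(\nabla_yQ_t-\nabla_yQ_m)\cdot\Sigma e_k|\,dr\le2J+\frac1{2m}.\tag{A.7}$$

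For each $(k,r)$, let $L(x)\equiv\ell\cdot\Sigma^{1/2}x$ and $V(x)\equiv U(x,r)-U(0,r)+L(x)$. Convexity gives $V\ge0$. By (A.6),
$$0\le V(x-m\nabla V(x))\le V(x)-\tfrac m2\|\nabla V(x)\|_2^2.$$
Consequently $\|\nabla V\|_2\le\sqrt{2V/m}\le V+1/(2m)$.

Let $E$ denote expectation over $x\sim N(0,(t-m)\mathrm{Id})$. Then $Q_t=Q_m\,Ee^{L-V}$, and so $\langle Ee^{L-V}\rangle=1$. Since $\ell^\top\Sigma\ell\le\|\ell\|_1^2\le1$,
$$\gamma\equiv\langle Ee^L(1-e^{-V})\rangle=\langle Ee^L-1\rangle\le\langle e^{\ell^\top\Sigma\ell/2}-1\rangle\le J.$$
Differentiating $Q_t(k,r\mid y)=EQ_m(k,r\mid y+\Sigma^{1/2}x)$ in the direction $\Sigma e_k$ gives
$$(\nabla_yQ_t-\nabla_yQ_m)\cdot\Sigma e_k=(Q_t-Q_m)\,\ell\cdot\Sigma e_k-Q_m\,E\big[e^{L-V}\nabla V\cdot\Sigma^{1/2}e_k\big].$$

Consider the first term. The difference $Q_t-Q_m$ has total integral zero, and its positive part is at most $Q_m(Ee^L-1)$. Its $L^1$ norm is thus at most $2\gamma$. Since $|\ell\cdot\Sigma e_k|\le3\beta\le1/2$, this term contributes at most $\gamma$ to (A.7).

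For the second term, we use $\|\Sigma^{1/2}e_k\|_2\le1$ and $Ve^{-V}\le1-e^{-V}$. It contributes at most
$$\big\langle Ee^{L-V}\big(V+\tfrac1{2m}\big)\big\rangle\le\gamma+\tfrac1{2m}.$$
Adding the two contributions proves (A.7). ∎

These lemmas bound the error of one replacement by a multiple of $I+1/m$. The next lemma removes the term $I$.

**Lemma A.4.** *Let $\xi$ have mean zero and covariance $\Sigma$, with $\|\xi\|_\infty\le1$. Define*
$$\zeta_k\equiv\bar\ell_k\cdot\xi,\qquad v_k\equiv\lambda(\zeta_k-\zeta_k^2/16).$$
*Then, for each $s\in\{-1,1\}$ and each $k$,*
$$s\,\big[Eu_m(y+\xi-sv)-u_{m+1}(y)\big]\le\frac{99}m,\qquad Ee^{v_k/(16\lambda)}\le1.$$

*Proof.* We have $E\zeta_k=0$, $|\zeta_k|\le3\beta$ and $E\langle\zeta_k^2\rangle=I$. Hence $|v_k|\le1$ and $v_k^2\le2\lambda^2\zeta_k^2$. The second claim follows by putting $x=\zeta_k/16$ in the inequality $e^{x-x^2}\le1+x$, valid for $x\ge-1/2$. This device is familiar from online learning (Cesa-Bianchi et al., 2007).

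For the first claim, let $h\equiv\xi-sv$ and $H\equiv\nabla^2u_m(y)$. Since $E\xi=0$ and $E\xi^\top H\xi=\operatorname{tr}(\Sigma H)$, Lemmas A.1 and A.3 bound the left-hand side by
$$-E[\nabla u_m(y)\cdot v]-E[v^\top H\xi]+\tfrac12E|v^\top Hv|+3E\langle(\ell\cdot h)^2\rangle+\Big(2J+\frac1{2m}\Big).$$
We bound the five terms in order.

1. By (A.4), the first term equals $(\lambda/16)E\langle g'(r)\zeta_k^2\rangle$, which is at most $\lambda I/8$.

2. Let $\zeta'\equiv(\ell-\bar\ell_k)\cdot\xi$. By (A.4),
$$v^\top H\xi=\lambda\big\langle g'(r)(1-\zeta_k/16)\,\zeta_k(\zeta_k+\zeta')\big\rangle.$$
The weight $g'(r)(1-\zeta_k/16)$ lies in $[3/4,5/2]$, and $\zeta_k(\zeta_k+\zeta')\ge(\zeta_k^2-\zeta'^2)/2$. Lemma A.2 gives $E\langle\zeta'^2\rangle\le1/m$. The second term is therefore at most $-3\lambda I/8+5\lambda/(4m)$.

3. By (A.4), (A.5) and Cauchy–Schwarz, $|v^\top Hv|\le6\beta\langle v_k^2\rangle$. The third term is at most $6\beta\lambda^2I=\lambda I/8$.

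4. By (A.5) and Lemma A.2, the fourth term is at most $6J+108\beta^2\lambda^2I\le7I+6/m$.

5. By Lemma A.2, the fifth term is at most $2I+3/m$.

The sum is at most $(9-\lambda/8)I+(9+5\lambda/4)/m$, which equals $99/m$ because $\lambda=72$. ∎

*Proof of Theorem 1.* Fix $s\in\{-1,1\}$, and let $y_0\equiv a$. For $i=1,\dots,n$, construct $v^{(i)}$ as in Lemma A.4, with $m=n+1-i$, $y=y_{i-1}$ and $\xi=\xi_i$. Set $y_i\equiv y_{i-1}+\xi_i-sv^{(i)}$. Applying the lemma conditionally on the past and summing over $i$ gives
$$s\,[Eu_1(y_n)-u_{n+1}(a)]\le99(1+\log n).\tag{A.8}$$

Let $A\equiv\sum_iv^{(i)}$ and $A^*\equiv\max\{0,A_1,\dots,A_p\}$. Iterating the second claim of Lemma A.4 gives $Ee^{A_k/(16\lambda)}\le1$ for every $k$. By Jensen's inequality,
$$EA^*\le16\lambda\log\Big(1+\sum_kEe^{A_k/(16\lambda)}\Big)\le16\lambda\log(p+1).$$

We have $a+S_n=y_n+sA$. Since $u_1$ is nondecreasing and 2-Lipschitz, for either sign,
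$$s\,u_1(a+S_n)\le s\,u_1(y_n)+2A^*.$$
Combining this with (A.8) for both values of $s$ yields
$$|Eu_1(a+S_n)-u_{n+1}(a)|\le99(1+\log n)+32\lambda\log(p+1).$$
By (A.3), $Eu_1(a+S_n)$ and $u_{n+1}(a)$ are within $C\log2p$ of the two expectations in (A.1), respectively. This proves (A.1). ∎

## B Proofs for the estimated critical value

We write $E_\omega$ and $\Pr_\omega$ for expectation and probability given the data. Two standard inequalities are used; see Boucheron et al. (2013).

- *Efron–Stein.* If $H$ is a function of independent observations and $H_i$ does not depend on the $i$th one, then $\operatorname{Var}H\le\sum_iE(H-H_i)^2$.
- *Gaussian isoperimetry.* If $T$ is a $B$-Lipschitz function of a standard Gaussian vector and $\Pr(T\le t)\ge\Phi(x)$, then $\Pr(T\le t+\eta)\ge\Phi(x+\eta/B)$ for all $\eta>0$.

**Lemma B.1.** *Let $\xi_1,\dots,\xi_n$ be independent vectors in $[-B,B]^p$, and let $a\in\mathbb R^p$. Then*
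$$H\equiv E_\omega\max_k\Big\{a_k+n^{-1/2}\sum_i\omega_i\xi_{ik}\Big\}$$
*satisfies $\operatorname{Var}H\le2B^2\log p/n$.*

*Proof.* Condition on the data. Let $K$ be the smallest maximizing index, and define $H_i$ by deleting the $i$th summand from $H$. Jensen's inequality gives $H\ge H_i$. Evaluating the maximum in $H_i$ at $K$ gives
$$H-H_i\le n^{-1/2}E_\omega[\omega_i\xi_{iK}]\le Bn^{-1/2}E_\omega\big|E_\omega[\omega_i\mid K]\big|.$$

Let $\nu_k\equiv E_\omega[\omega\mid K=k]$, for $k$ with positive probability. Then
$$e^{\|\nu_k\|_2^2}\le E_\omega[e^{\nu_k\cdot\omega}\mid K=k]\le e^{\|\nu_k\|_2^2/2}\big/\Pr\nolimits_\omega(K=k).$$
Thus $E_\omega\|\nu_K\|_2^2$ is at most twice the entropy of $K$, and so at most $2\log p$. Hence $\sum_i(H-H_i)^2\le2B^2\log p/n$, and the Efron–Stein inequality applies. ∎

**Lemma B.2.** *Under (3), C1) and C3), $\hat c(\mathcal A)=c(\mathcal A)+o_{P_0}(\epsilon_n)$ for every sequence of nonrandom, nonempty sets $\mathcal A\subseteq\mathcal D_n$.*

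*Proof.* Let $T\equiv\max_{d\in\mathcal A}Z_d$ and $T^*\equiv\max_{d\in\mathcal A}n^{-1/2}\sum_i\omega_iD^d(O_i)$. Unconditionally, the vectors $(\omega_iD^d(O_i))_d$ are i.i.d., centered and bounded, with the covariance of $Z$. Theorem 1 therefore gives $|E(T^*-t)_+-E(T-t)_+|\le CB\rho_n$ for all $t$.

The variable $(T^*-t)_+$ is a maximum of at most $p+1$ terms of the form in Lemma B.1. Hence, for any nonrandom $t=t_n$,
$$E_\omega(T^*-t)_+=E(T-t)_++O_{P_0}(\rho_n).\tag{B.1}$$

Write $c=c(\mathcal A)$. Fix $\eta>0$, and let $\eta_n\equiv\eta\epsilon_n$. The function $[(x-t)_+-(x-t-\eta_n)_+]/\eta_n$ lies between $1\{x\ge t+\eta_n\}$ and $1\{x>t\}$. Applying (B.1) and then Gaussian isoperimetry to $T$ and $-T$ gives
$$\Pr\nolimits_\omega(T^*>c+2\eta_n)\le\Phi(-z-\eta_n/B)+O_{P_0}(\rho_n/\eta_n),$$
$$\Pr\nolimits_\omega(T^*>c-2\eta_n)\ge\Phi(-z+\eta_n/B)-O_{P_0}(\rho_n/\eta_n).$$
The two normal probabilities differ from $\alpha/2$ by at least a positive constant times $\min\{\eta_n,1\}$. By (3), both $\rho_n/\eta_n$ and $1/n$ are of smaller order.

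It remains to replace $D^d$ by $\hat D^d$. Let $r_n^2$ be the left-hand side of C3). By Hoeffding's inequality, this replacement changes $T^*$ by more than $\eta_n$ with conditional probability at most $2p\exp\{-\eta_n^2/(2r_n^2)\}$. By C3), that bound is at most $1/n$ with probability approaching one. Thus $|\hat c(\mathcal A)-c|\le3\eta\epsilon_n$ with probability approaching one, and $\eta$ was arbitrary. ∎

## C Proofs of the optimality results

*Proof of Theorem 4.* **Upper bound.** Let
$$\hat b\equiv E_\omega\max_kn^{-1/2}\sum_i\omega_i(O_{ik}-\bar O_k),$$
and let $H$ be the same expression with $E_PO_k$ in place of $\bar O_k$. Then
$$E|\hat b-H|\le E\max_k|\bar O_k-E_PO_k|\le C\sqrt{\log p/n}.$$
By Lemma B.1, $E|H-EH|$ satisfies the same bound.

Let $w_{n,p}$ be the supremum of the left-hand side of Theorem 1 over i.i.d. vectors, with $B=1$ and $a=0$. Both $EH$ and $b_n(P)$ are within $w_{n,p}$ of the same expected Gaussian maximum. Therefore
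$$E|\hat b-b_n(P)|\le2w_{n,p}+C\sqrt{\log p/n}.\tag{C.1}$$
Since $p\ge n$, Theorem 1 gives the upper bound.

**Lower bound.** Let $s\equiv\lfloor\log p/\log1000\rfloor$. Then $s\le n$, and $s\to\infty$ uniformly over the range of $p$. For $T\subseteq\{1,\dots,p\}$, define $P_T$ by $O_k=AW_k$. Here $A,W_1,\dots,W_p$ are independent Bernoulli variables, $A$ has mean $s/n$, and $W_k$ has mean $0.5$ if $k\in T$ and $0.9$ otherwise. Let $N$ be the number of observations with $A=1$. It has mean $s$ and variance at most $s$.

Every column sum of the data is at most $N$, so $\sqrt n\,b_n(P_\emptyset)\le0.1s$.

Now suppose that $|T|\ge8^s/2$. Given $N\le2s$, some column in $T$ has sum $N$ with probability at least $1-\exp(-|T|4^{-s})$, which tends to one. Hence $\sqrt n\,b_n(P_T)\ge(1-o(1))s-0.5s\ge0.4s$ for large $n$.

Draw $T$ by including each index independently with probability $q\equiv8^s/p$. Then $|T|\ge8^s/2$ with probability approaching one. Condition on the $n$ values of $A$, and suppose that $N\le2s$. The columns are independent, both under $P_\emptyset$ and under the mixture over $T$. The $\chi^2$ divergence of the mixture from the law under $P_\emptyset$ is at most
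$$\{1+q^2(25/9)^N\}^p-1\le\exp(576^s/p)-1\to0.$$
The two laws of the sample therefore have total variation distance tending to zero. Under one of them, any estimator errs by at least $0.15s/\sqrt n$ with probability at least $1/2-o(1)$. This proves the lower bound.

Comparing the lower bound with (C.1) shows that $w_{n,p}$ is at least a constant multiple of $\log p/\sqrt n$ for large $n$. ∎

*Proof of the converse in Theorem 5.* We use a truncated likelihood ratio, as in Ingster and Suslina (2003). Suppose that $\log p\ge b\sqrt n$ along a subsequence, for some $b>0$. All limits are taken along this subsequence. Let $M\equiv\lceil e^{b\sqrt n}\rceil\le p$, $x\equiv\sqrt{2\log M}$ and $\sigma^2\equiv3/16$.

**The distributions.** Let $Y$ be a random sign, and let $W_1,\dots,W_M$ be independent Bernoulli variables, independent of $Y$. Set $X_k\equiv Y(W_k-3/4)$ for $k\le M$, and let any remaining predictors be copies of $X_1$.

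Under $P^{(0)}$, every $W_k$ has mean $3/4$, so all correlations with $Y$ vanish. Under $P^{(k)}$, the mean of $W_k$ alone is raised to $3/4+\Delta$, which gives
$$r\equiv\operatorname{Corr}(X_k,Y)=\frac{\Delta}{\sqrt{\sigma^2-\Delta/2}}.$$
Fix $t>0$, and choose $\Delta$ so that $\sqrt n\,r=x+t$. Then $\sqrt n\,r^2\to2b$. All these distributions lie in $\mathcal M_n$ for large $n$.

**The oracle.** Under $P^{(k)}$, the gradients of the zero correlations have variance one, and that of the $k$th correlation has variance tending to one. Copies of a predictor have identical gradients. Since $2M\Phi(-x)\to0$, we have $c(\mathcal D_n)\le x$ for large $n$. Keeping only the index $(k,1)$ in (2) shows that, for fixed $\eta>0$ and uniformly in $k$,
$$\Pr\nolimits^{(k)}\big(\mathrm{LB}_n^G\le\eta/\sqrt n\big)\le\Phi(\eta-t)+o(1).\tag{C.2}$$

**An arbitrary honest bound.** The Kullback–Leibler divergence $K$ of $P^{(k)}$ from $P^{(0)}$ satisfies
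$$2K=\frac{\Delta^2}{\sigma^2}+\frac{\Delta^3}{6\sigma^4}+O(\Delta^4)=r^2-\frac{r^3}{3\sigma}+O(r^4).$$
Therefore
$$\sqrt{2nK}=x+t-\theta+o(1),\qquad\theta\equiv\frac b{3\sigma}>0.$$

Let $\Lambda_k$ be the likelihood ratio of the sample under $P^{(k)}$ relative to $P^{(0)}$. Under $P^{(k)}$, $\log\Lambda_k$ is an affine function of a binomial variable, with mean $nK$ and variance $(2+o(1))nK$. The central limit theorem and $\log n=o(x)$ give
$$\Pr\nolimits^{(k)}(\Lambda_k\le M/n)\to\Phi(\theta-t).$$

Let $\bar\Lambda\equiv M^{-1}\sum_k\Lambda_k1\{\Lambda_k\le M/n\}$. Under $P^{(0)}$, its summands are independent, its mean tends to $\Phi(\theta-t)$, and its variance is at most $1/n$. Any honest $L_n$ thus satisfies
$$\max_k\Pr\nolimits^{(k)}(L_n\le0)\ge E^{(0)}\big[\bar\Lambda\,1\{L_n\le0\}\big]\ge(1-\alpha/2)\Phi(\theta-t)-o(1).\tag{C.3}$$

Suppose that $L_n$ also satisfied (5) at $\tau=0$ with $\eta=\theta/2$. Applying (5) along a sequence of indices $k$ attaining the maximum in (C.3), and using (C.2), would give
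$$(1-\alpha/2)\,\Phi(\theta-t)\le\Phi(\theta/2-t)\qquad\text{for every }t>0.$$
This is impossible, because $\Phi(\theta-t)/\Phi(\theta/2-t)\to\infty$ as $t\to\infty$. ∎
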